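\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{ass}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title[Summable Step Size Increments]{Summable Step Size Increments Are Necessary for Self-Adaptive Forward-Reflected-Backward Splitting in $L^p$, $1<p<2$, but Not in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Bregman resolvent; duality mapping; forward-reflected-backward splitting; monotone inclusion; self-adaptive step size.\\
{\rm 2020} {\it Mathematics Subject Classification}: 47H05; 47J25; 46B20; 65K15}

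\begin{abstract}
The self-adaptive method of Izuchukwu, Reich and Shehu for monotone inclusions in reflexive Banach spaces lets the step size grow by at most $d_n\ge0$ at iteration $n$, where $\sum d_n<\infty$. We show that this hypothesis admits no weakening. Let the space be $L^p(0,1)$ with $1<p<2$ or, more generally, a $2$-uniformly convex and uniformly smooth Bochner space $L^p(0,1;E)$, $1<p\le2$, which is not a Hilbert space. Let the Bregman function be $\frac12\|\cdot\|^2$. We construct one maximal monotone operator such that, for every non-summable $\{d_n\}$, adding a suitable Lipschitz convex gradient gives a solvable inclusion on which the iterates from some starting point tend to infinity in norm. Hilbert spaces behave differently. There, for each value $\alpha<\frac12$ of the step size parameter, we find $s<1$ such that $d_n=O(n^{-s})$ guarantees weak convergence. Thus, among these Bochner spaces, non-summable increments can be used safely only in the Hilbert ones.
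\end{abstract}

\maketitle

\section{Introduction}\label{Se1}
\noindent Let $\X$ be a real reflexive Banach space with dual $\X^*$. Given a monotone, $L$-Lipschitz continuous operator $\A:\X\to\X^*$ and a maximal monotone operator $\B:\X\to2^{\X^*}$, we consider the Monotone Inclusion Problem (MIP):
\begin{equation}\label{MIP}
\mbox{Find } v\in\X \mbox{ such that } 0^*\in(\A+\B)v.
\end{equation}
Variational inequalities, convex programs and convex-concave saddle point problems are among its instances. Tseng's method \cite{Tseng} solves \eqref{MIP} in Hilbert spaces with two evaluations of $\A$ per iteration. Malitsky and Tam \cite{MT} reduced this to one evaluation with the forward-reflected-backward method
\[
v_{n+1}=(I+\mu\B)^{-1}\big(v_n-\mu(2\A v_n-\A v_{n-1})\big),
\]
which converges weakly when $0<\mu<1/(2L)$.

Izuchukwu, Reich and Shehu \cite{IRS} carried this method over to reflexive Banach spaces by means of a $\gamma$-strongly convex function $g$. For unknown $L$, they proposed
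\begin{equation}\label{FRB}
v_{n+1}=(\nabla g+\mu_n\B)^{-1}\big(\nabla g(v_n)-(\mu_n+\mu_{n-1})\A v_n+\mu_{n-1}\A v_{n-1}\big),
\end{equation}
with step sizes of the type used by Liu and Yang \cite{LY}:
\begin{equation}\label{rule}
\mu_{n+1}=\begin{cases}
\min\Big\{\dfrac{\alpha\|v_{n+1}-v_n\|}{\|\A v_{n+1}-\A v_n\|},\ \mu_n+d_n\Big\}, & \mbox{if } \A v_{n+1}\ne\A v_n,\\[2mm]
\mu_n+d_n, & \mbox{otherwise.}
\end{cases}
\end{equation}
The increments $d_n\ge 0$ let the method recover from a step size that is too small. The analysis in \cite{IRS} requires $\alpha<\gamma/2$ and $\sum d_n<\infty$, so only a bounded amount of recovery is ever available.

Very recently, Shehu \cite{Sh1} proved that the constant $1/(2L)$ of \cite{MT} is sharp. The restriction on the increments has remained. Summable growth factors are also assumed in the adaptive reflected method of \cite{Sh2}. Faster growth is possible with a line search \cite{MT,MR} or with other update rules \cite{Mal,OTL}, but these results do not apply to \eqref{FRB}--\eqref{rule}. To our knowledge, it has not been determined whether this scheme needs summability, or whether the answer depends on the space.

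In this paper we answer both questions for $g=\frac12\|\cdot\|^2$.
\begin{itemize}
\item In $L^p(0,1)$, $1<p<2$, and in every non-Hilbert, $2$-uniformly convex and uniformly smooth space $L^p(0,1;E)$, $1<p\le2$, \emph{every} non-summable sequence $\{d_n\}$ allows $\|v_n\|\to\infty$ on a solvable problem (Theorem \ref{main}). This holds however small $\alpha$ and $L$ are, and however slowly $\sum d_n$ diverges.
\item In Hilbert spaces, for each $\alpha<\frac12$ there is $s<1$ such that $d_n=O(n^{-s})$ ensures weak convergence (Theorem \ref{hilbert}). In particular, $d_n=1/n$ is allowed.
\end{itemize}

The mechanism is as follows. The term $\mu_{n-1}(\A v_n-\A v_{n-1})$ in \eqref{FRB} uses a step size chosen before $\A v_n$ was known. It is large if the iterates leave a region where $\A$ is constant at a time when the step size is large and their speed is not small. When $\sum d_n$ diverges slowly, this has to happen after an arbitrarily long run of proximal steps. In a Hilbert space, proximal residuals do not increase along such a run. In the other spaces we construct an operator whose proximal orbits accelerate by an arbitrarily large factor while keeping a fixed fraction of their norm.

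Prescribing orbits first and extending the operator afterwards is an idea which goes back at least to Genel and Lindenstrauss \cite{GL}, and we assemble the orbits by a gliding hump argument. Our Hilbert space proof views \eqref{FRB} as an inexact proximal method in the spirit of Solodov and Svaiter \cite{SS} and compares it with exact proximal orbits, as in Kobayashi \cite{Kob}.

Section \ref{Se2} collects notation and three lemmas. Section \ref{Se3} fixes the setting and recalls the summable case. The counterexample is built in Section \ref{Se4}, Hilbert spaces are treated in Section \ref{Se5}, and Section \ref{Se6} lists what remains open.

\section{Preliminaries}\label{Se2}
\noindent Throughout, $\X$ is uniformly smooth, $g=\frac12\|\cdot\|^2$, and $J=\nabla g$ is the duality mapping. We assume that $g$ is $\gamma$-strongly convex, that is,
\[
\langle Jx-Jy,x-y\rangle\ge\gamma\|x-y\|^2\quad\forall x,y\in\X.
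\]
The existence of such a $\gamma\in(0,1]$ is equivalent to the $2$-uniform convexity of $\X$. Then $J:\X\to\X^*$ is a homeomorphism, and the Bregman distance $D_g(x,y)=g(x)-g(y)-\langle Jy,x-y\rangle$ is at least $\frac\gamma2\|x-y\|^2$. The function $g$ is Legendre, strongly coercive and uniformly Fr\'echet differentiable on bounded sets.

\begin{lemma}\label{res}
If $\B$ is maximal monotone, then $(\mu,z)\mapsto(J+\mu\B)^{-1}z$ is a single-valued continuous mapping of $(0,\infty)\times\X^*$ into $\X$.
\end{lemma}
\begin{proof}
The operator $J+\mu\B$ is onto by \cite{Rock}. If $Jv+\mu b=z$ and $Jv'+\mu'b'=z'$ with $b\in\B v$ and $b'\in\B v'$, then monotonicity gives $\gamma\|v-v'\|\le\|z-z'\|+|\mu-\mu'|\,\|b\|$.
\end{proof}

Now let $\X=L^p(0,1;E)$, where $1<p\le2$ and $E\ne\{0\}$. Put $q=p/(p-1)\ge2$, so that $\X^*=L^q(0,1;E^*)$. We write $j$ for the gradient of $\frac1p\|\cdot\|^p$, both on $E$ and on $\X$. It is odd, continuous, bijective, strictly monotone and positively homogeneous of degree $p-1$. It acts pointwise on $\X$, and for $u\ne0^*$,
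\begin{equation}\label{Jinv}
J^{-1}u=\|u\|^{2-q}j^{-1}u,\qquad \|j^{-1}u\|=\|u\|^{q-1},\qquad\langle u,j^{-1}u\rangle=\|u\|^q.
\end{equation}
For every nonzero, nonatomic, $\sigma$-finite measure on a standard Borel space $\Omega$, the space $L^p(\Omega;E)$ is isometric to $\X$. We use such identifications freely.

\begin{lemma}\label{prod}
Partition $(0,1)$ into countably many sets $\Omega_k$ of positive measure, and let a superscript $k$ denote restriction to $\Omega_k$. Let $\B_k$ be maximal monotone on $L^p(\Omega_k;E)$, with $0^*\in\B_k0$. Then $\B v:=\{b\in\X^*:b^k\in\B_kv^k\ \forall k\}$ is maximal monotone.
\end{lemma}
\begin{proof}
Monotonicity is clear. Let $(v,b)$ be monotonically related to the graph of $\B$, and put $\Delta_k=\inf\{\langle b^k-b',v^k-v'\rangle:b'\in\B_kv'\}$. By maximality, $\Delta_k\le0$, with equality only if $b^k\in\B_kv^k$. Testing with pairs supported on finitely many $\Omega_k$ gives $\sum_{k\le n}\Delta_k+\sum_{k>n}\langle b^k,v^k\rangle\ge0$. Letting $n\to\infty$, we find that all the $\Delta_k$ vanish.
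\end{proof}

\begin{lemma}\label{nonlin}
Suppose that $L^p(0,1;E)$ is not a Hilbert space. Then
\begin{itemize}
\item[(i)] $j$ is not additive on $E$;
\item[(ii)] for some $y_1,y_2\in E$, the function $\vartheta\mapsto j(y_1\cos\vartheta+y_2\sin\vartheta)$ has a nonzero Fourier coefficient of some order $k\ge2$.
\end{itemize}
\end{lemma}
\begin{proof}
If $j$ were additive, homogeneity would give $p=2$, and $\|y\|^2=\langle jy,y\rangle$ would satisfy the parallelogram law. This proves (i). The function in (ii) has mean zero because $j$ is odd. If (ii) failed, it would equal $jy_1\cos\vartheta+jy_2\sin\vartheta$ for all $y_1,y_2$. Taking $y_2=0$ would give $p=2$, and then $\vartheta=\pi/4$ would contradict (i).
\end{proof}

\section{The Method and Its Setting}\label{Se3}
\noindent We keep the assumptions on $\X$ and $g$ made at the beginning of Section \ref{Se2}.

\begin{ass}\label{ass1}
The operator $\A$ is monotone and $L$-Lipschitz continuous on $\X$, the operator $\B$ is maximal monotone, and $(\A+\B)^{-1}(0^*)\ne\emptyset$.
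\end{ass}

\begin{ass}\label{ass2}
$\X=L^p(0,1;E)$, where $1<p\le2$ and $E\neq\{0\}$.
\end{ass}

\begin{alg}\label{alg}
Choose $\alpha\in(0,1)$, $\mu_0,\mu_1>0$, a nonnegative sequence $\{d_n\}$ and $v_0,v_1\in\X$. For $n\ge1$, compute $v_{n+1}$ by \eqref{FRB} and $\mu_{n+1}$ by \eqref{rule}.
\end{alg}

This is \cite[Algorithm 3.3]{IRS} with the summability requirement removed. For a given $\alpha$, we call $\{d_n\}$ \emph{admissible} in $\X$ if $\{v_n\}$ is bounded for all $\A,\B$ satisfying Assumption \ref{ass1} and all $\mu_0,\mu_1,v_0,v_1$.

\begin{remark}\label{examples}
Our assumptions cover $L^p(0,1)$ with $\gamma=p-1$ (see \cite{BCL}). They also cover $L^2(0,1;E)$, where $E=\R^2$ is normed by $\|y\|^2=\|y\|_2^2+\varepsilon\|y\|_4^2$ with $\varepsilon>0$. This space is not a Hilbert space, although it is arbitrarily close to one. In it $J$ is globally Lipschitz continuous, so $g$ is uniformly Fr\'echet differentiable on the whole space.
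\end{remark}

By induction, for $n\ge1$,
\begin{equation}\label{mubounds}
\underline\mu:=\min\{\mu_1,\alpha/L\}\le\mu_n\le\bar\mu_n:=\mu_1+\sum_{i=1}^{n-1}d_i .
\end{equation}
Put $w_n=v_{n+1}-v_n$ and $e_n=\mu_n(\A v_{n+1}-\A v_n)$. Then \eqref{FRB} and \eqref{rule} give
\begin{equation}\label{incl}
Jv_n-Jv_{n+1}+e_n-e_{n-1}\in\mu_n(\A+\B)v_{n+1},\qquad\|e_n\|\le\alpha\frac{\mu_n}{\mu_{n+1}}\|w_n\|.
\end{equation}
The next lemma is contained in the proof of \cite[Theorem 4.3]{IRS}. We recall the argument.

\begin{lemma}\label{summable}
If $\alpha<\gamma/2$, then every summable sequence $\{d_n\}$ is admissible.
\end{lemma}
\begin{proof}
Since $\mu_{n+1}\le\mu_n+d_n$ and $\mu_n\ge\underline\mu$, the step sizes have a positive limit. So for some $\theta<\gamma/2$ we have $\|e_n\|\le\theta\|w_n\|$ for all large $n$. Let $z$ solve \eqref{MIP} and put
\[
\mathcal E_n=D_g(z,v_n)-\langle e_{n-1},v_n-z\rangle+\tfrac\theta2\|w_{n-1}\|^2.
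\]
Pairing \eqref{incl} with $v_{n+1}-z$ and using the three point identity, we get $\mathcal E_{n+1}\le\mathcal E_n-(\frac\gamma2-\theta)\|w_n\|^2$ for large $n$. For such $n$ we also have $\mathcal E_n\ge\frac{\gamma-\theta}2\|v_n-z\|^2$.
\end{proof}

Theorem 4.3 of \cite{IRS} also asserts weak convergence. Uniqueness of the weak cluster point is a separate matter, usually handled by assuming that $\nabla g$ is weakly sequentially continuous (see \cite[Theorem 2.8]{BC}). We do not use that assertion.

\section{Divergence Results}\label{Se4}
\noindent In this section Assumption \ref{ass2} holds and $\X$ is not a Hilbert space.

\subsection{A Curve on the Unit Sphere} ${}$\\
We start with a curve which can be traversed with speed $e^{\lambda s}$ without violating monotonicity. Inequality \eqref{key} below expresses this. It is impossible in a Hilbert space, where $K$ would be even.

\begin{lemma}\label{curve}
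There are $\lambda,c>0$, a continuous curve $x:\R\to\X$ with $\|x(s)\|=1$, and a real-analytic function $K$ with bounded derivative, such that
\begin{gather*}
\langle Jx(s),x(t)\rangle=K(t-s)\quad\forall s,t\in\R,\\
K(0)=1,\quad K'(0)=0,\quad K''(0)<0,\quad K(\pm\infty)=0,
\end{gather*}
and
\begin{equation}\label{key}
K'(\tau)+e^{\lambda\tau}K'(-\tau)\le-c\,(e^{\lambda\tau}-1)\frac{\tau}{(1+\tau^2)^2}\quad\forall\tau\ge0.
\end{equation}
\end{lemma}
\begin{proof}
Call a function $K$ \emph{realizable} if $\langle jx(s),x(t)\rangle=K(t-s)$ for some continuous curve $x$ in $\X$. By scaling curves and placing them on disjoint sets, we see that positive multiples and finite sums of realizable functions are realizable. For a trigonometric polynomial $f$ with values in $E$, put
\[
K_f(\tau)=\frac1{2\pi}\int_0^{2\pi}\langle jf(\vartheta),f(\vartheta+\tau)\rangle\,d\vartheta .
\]
If $\chi\ge0$ is integrable on $(0,\infty)$, then $\int_0^\infty K_f(\omega\tau)\chi(\omega)\,d\omega$ is realizable: take $x(s)(\omega,\vartheta)=f(\vartheta+\omega s)$ with the measure $\chi(\omega)\,d\omega\,d\vartheta/2\pi$. For $f=y\cos\vartheta$ with $y\neq0$, the function $K_f$ is a positive multiple of $\cos\tau$. Hence
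\[
\mathcal C\chi(\tau):=\int_0^\infty\chi(\omega)\cos(\omega\tau)\,d\omega
\]
is realizable for every integrable $\chi\ge0$. We need two further realizable functions.

\smallskip\noindent\emph{Step 1: a function with an odd part.}
Take $y_1,y_2,k$ from Lemma \ref{nonlin}(ii), and put $f_1=y_1\cos\vartheta+y_2\sin\vartheta$. There are $y\in E$ and $\vartheta_0\in\R$ with $\int_0^{2\pi}\langle jf_1,y\rangle\sin(k\vartheta+\vartheta_0)\,d\vartheta\ne0$. Let $f=f_1+\varepsilon y\cos(k\vartheta+\vartheta_0)$. Then $K_f$ contains only the frequencies $1$ and $k$. Its coefficient of $\sin k\tau$ is
\[
b=-\frac{\varepsilon}{2\pi}\int_0^{2\pi}\langle jf,y\rangle\sin(k\vartheta+\vartheta_0)\,d\vartheta,
\]
which is nonzero for small $\varepsilon>0$. Moreover, $K_f'(0)=0$, because $\langle jf,f'\rangle$ is the derivative of the periodic function $\frac1p\|f\|^p$. Thus
\[
K_f(\tau)=a\cos\tau+a'\cos k\tau-b(k\sin\tau-\sin k\tau)
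\]
for some $a,a'\in\R$. Replacing $f(\vartheta)$ by $f(-\vartheta)$ if necessary, we may assume that $b>0$. The weight $\omega e^{-\omega}/b$ now gives a realizable function $K_1=-R+\mathcal C\chi_1$, where $|\chi_1(\omega)|\le C\omega e^{-\omega/k}$ and
\[
R(\tau)=\int_0^\infty(k\sin\omega\tau-\sin k\omega\tau)\,\omega e^{-\omega}d\omega=\frac{2k\tau}{(1+\tau^2)^2}-\frac{2k\tau}{(1+k^2\tau^2)^2}.
\]
Note that $R'(0)=0$ and $|R'(\tau)|\le C(1+\tau^2)^{-2}$.

\smallskip\noindent\emph{Step 2: an even function with negative integral.}
By Lemma \ref{nonlin}(i), there are $y_3,y_4\in E$ with $y^*:=jy_3+jy_4-j(y_3+y_4)\ne0^*$. Let $\phi:\R\to E$ be an even step function which equals $y_3$, $y_4$ and $-y_3-y_4$ on three disjoint bounded sets of measure one, and vanishes elsewhere. Then $\int\phi=0$ and $\int j\phi=y^*$. Adding on these sets a small vector on which $y^*$ is negative, we obtain
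\begin{equation}\label{neg}
\Big\langle\int j\phi,\int\phi\Big\rangle<0 .
\end{equation}
This inequality survives a sufficiently fine mollification. It then survives a sufficiently fine approximation in the Schwartz topology, by dominated convergence. So we may assume that $\phi$ is an even Schwartz function with values in a finite-dimensional subspace, and that $\widehat\phi$ has compact support.

The curve $s\mapsto\phi(\cdot+s)$ in $L^p(\R;E)$ realizes the even function $K_2(\tau)=\int\langle j\phi(\vartheta),\phi(\vartheta+\tau)\rangle\,d\vartheta$. Its Fourier transform $\langle\widehat{j\phi},\widehat\phi\rangle$ is continuous and compactly supported, and it is negative at $0$ by \eqref{neg}. After scaling, $K_2=\mathcal C\chi_2$, where $\chi_2$ is continuous, has compact support and satisfies $\chi_2(0)=-2$.

\smallskip\noindent\emph{Step 3: the sum.}
Put
\[
\chi_0(\omega)=\frac k\omega\int_{\omega/k}^\omega\zeta^2e^{-\zeta}d\zeta,\qquad F=\mathcal C\chi_0,\qquad Q(\tau)=\frac1{1+\tau^2}=\mathcal C(e^{-\omega})(\tau).
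\]
By Fubini's theorem,
\[
F'(\tau)=-k\int_0^\infty\zeta^2e^{-\zeta}\,\frac{\cos\zeta\tau-\cos k\zeta\tau}{\tau}\,d\zeta=-\frac{R'(\tau)}\tau .
\]
Consider $\chi_3=\frac2\lambda\chi_0-e^{-\omega}-\chi_1-\chi_2$. The sum of its last three terms tends to $1$ as $\omega\to0$, so it is positive on some interval $(0,\omega_0)$. The function $\chi_0$ is positive and continuous, and $\chi_0(\omega)\sim k^{-1}\omega e^{-\omega/k}$ as $\omega\to\infty$. So on $[\omega_0,\infty)$ those three terms are bounded in absolute value by a multiple of $\chi_0$. Hence $\chi_3\ge0$ for all small $\lambda>0$, and
\[
K:=K_1+K_2+\mathcal C\chi_3=-R+\tfrac2\lambda F-Q
\]
is realizable.

Since $\chi_0$ decays exponentially, $K$ is real-analytic, $K'$ is bounded and $K(\pm\infty)=0$. Also $K'(0)=0$, and $K(0)>0>K''(0)$ for small $\lambda$. As $R'$ is even and $Q'$ is odd, for $\tau>0$ we have
\[
K'(\tau)+e^{\lambda\tau}K'(-\tau)=(e^{\lambda\tau}-1)\Big[Q'(\tau)-\Big(\coth\frac{\lambda\tau}2-\frac2{\lambda\tau}\Big)R'(\tau)\Big].
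\]
Now $Q'(\tau)=-2\tau(1+\tau^2)^{-2}$, and $0\le\coth t-1/t\le t/3$ for $t>0$. So the bracket is at most $-\tau(1+\tau^2)^{-2}$ when $\lambda$ is small. Finally, we scale the curve so that $K(0)=1$. It then lies on the unit sphere, where $j=J$.
\end{proof}

Fix these objects and write $x^*(s)=Jx(s)$. Clearly $|K|\le1$. Since $K'$ is bounded, \eqref{key} and $K(-\infty)=0$ give $c',\tau_1>0$ such that
\begin{equation}\label{tail}
K'(-\tau)\le-c'\tau^{-3}\quad\mbox{and}\quad K(-\tau)<0\qquad\forall\tau\ge\tau_1 .
\end{equation}
Hence $-\tau_0:=\inf\{\tau:K(\tau)>0\}$ is finite. Define
\[
\nu(h)=\frac{K'(h)}{K''(0)},\qquad\psi(h)=\nu(h)K(h)^{1-q}e^{-\lambda h}.
\]
Both functions vanish at $0$ and have derivative $1$ there. The zeros of $K$ are isolated. So, for every sufficiently small $\bar h\in(0,1)$, the function $\psi$ is strictly increasing on $[0,\bar h]$ and
\begin{equation}\label{small}
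\tfrac h2\le\nu(h),\psi(h)\le2h,\qquad K(h)\ge e^{-Ch^2},\qquad K(h-\tau_0)>0\qquad\forall h\in(0,\bar h].
\end{equation}

\subsection{An Operator with Accelerating Proximal Orbits} ${}$\\
For $t\in\R$ and $0<h\le\bar h$, put
\[
b(t,h)=e^{\lambda t}\,\frac{x^*(t-h)-K(h)x^*(t)}{\nu(h)} .
\]

\begin{lemma}\label{mono}
If $\bar h$ is small enough, then the set
\[
\mathcal G=\{(r\,x(t),\,r\,b(t,h)):r\ge0,\ t\in\R,\ 0<h\le\bar h\}
\]
is monotone.
\end{lemma}
\begin{proof}
We have $\langle b(t,h),x(t+\tau)\rangle=e^{\lambda t}G_h(\tau)$, where
\[
G_h(\tau)=\frac{K(\tau+h)-K(\tau)}{\nu(h)}+\frac{1-K(h)}{\nu(h)}K(\tau).
\]
Here $G_h(0)=0$ and $G_h'(0)=K''(0)$. For two points of $\mathcal G$ with parameters $(r,t,h)$ and $(r',t+\tau,h')$, the pairing of the differences is therefore
\[
-rr'e^{\lambda t}\big[G_h(\tau)+e^{\lambda\tau}G_{h'}(-\tau)\big].
\]
We must show that the bracket is nonpositive for $\tau\ge0$.

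The functions $G_h$ are uniformly bounded. By \eqref{tail} and \eqref{small}, $G_{h'}(-\tau)\le-\frac{c'}2\tau^{-3}$ for $\tau\ge\tau_1+1$. So the bracket is negative for $\tau\ge\tau_2$, where $\tau_2$ does not depend on $h$ or $h'$.

The function $(h,\tau)\mapsto G_h(\tau)$ extends smoothly to $h=0$, with $G_0=K'$. Since $G_h-K'$ and its derivative vanish at $\tau=0$, we have $|G_h(\tau)-K'(\tau)|\le Ch\tau^2$ for $|\tau|\le\tau_2$. On $[0,\tau_2]$, the right-hand side of \eqref{key} is at most $-c''\tau^2$ for some $c''>0$. Decreasing $\bar h$ completes the proof.
\end{proof}

Fix such an $\bar h$, and let $\B_*$ be a maximal monotone extension of $\mathcal G$. Note that $0^*\in\B_*0$.

\begin{lemma}\label{step}
Let $\mu,\beta,a>0$, $s\in\R$ and $h\in(0,\bar h]$ satisfy $\psi(h)=\mu\beta a^{q-2}e^{\lambda s}$. Then the only solution $u\in\X^*$ of
\[
a\,x^*(s)\in u+\mu\B_*(\beta j^{-1}u)
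\]
is $u=aK(h)\,x^*(s+h)$.
\end{lemma}
\begin{proof}
Uniqueness follows from the strict monotonicity of $j^{-1}$. For the stated $u$, we have $\beta j^{-1}u=r\,x(s+h)$ with $r=\beta(aK(h))^{q-1}$, and
\[
a\,x^*(s)-u=a\nu(h)e^{-\lambda(s+h)}b(s+h,h)=\mu r\,b(s+h,h).\qedhere
\]
\end{proof}

\subsection{Necessity of Summability}

\begin{theorem}\label{main}
Let $\X=L^p(0,1;E)$, $1<p\le2$, be $2$-uniformly convex and uniformly smooth, but not a Hilbert space, and let $g=\frac12\|\cdot\|^2$. Then there is a maximal monotone operator $\B$ with $0^*\in\B0$ which has the following property. For every nonnegative sequence $\{d_n\}$ with $\sum d_n=\infty$, every $\alpha\in(0,1)$ and all $\mu_0,\mu_1,L>0$, there are an operator $\A$ and a point $v_0=v_1\in\X$ such that
\begin{itemize}
\item[(i)] $\A$ is the $L$-Lipschitz continuous gradient of a convex function and $\A0=0^*$, so that $0$ solves \eqref{MIP};
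\item[(ii)] the sequence generated by Algorithm \ref{alg} satisfies $\|v_n\|\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: the operators.}
Partition $(0,1)$ into sets $\Omega_k$ ($k\ge1$) and $\Omega_k'$ ($k\ge0$) of positive measure. A superscript $k$ denotes restriction to $\Omega_k$. In $L^p(\Omega_k;E)$, take isometric copies $x_k$, $x_k^*$ and $\B_k$ of $x$, $x^*$ and $\B_*$. Let $\B$ be the product of the $\B_k$ and of the zero operators on the sets $\Omega_k'$. It is maximal monotone by Lemma \ref{prod}. For $k\geq0$, fix a unit vector $y_k^*\in\X^*$ supported on $\Omega_k'$.

We shall choose unit vectors $\xi_k\in\X^*$ supported on $\Omega_k$ and numbers $m_k>0$. With $\kappa=L/25$, put
\[
\ell_k(v)=\langle\xi_k-4y_k^*,v\rangle-m_k,\qquad\A v=\kappa\sum_{k\ge1}\ell_k^+(v)\,(\xi_k-4y_k^*),
\]
where $\ell_k^+=\max\{\ell_k,0\}$. Let $\A_k$ be the $k$th partial sum, with $\A_0=0$. The vectors $\xi_k-4y_k^*$ have disjoint supports and norms between $1$ and $5$. Since $q\ge p$ and $\ell_k^+(0)=0$, the series converges, $\A0=0^*$, and $\A$ and all the $\A_k$ are $L$-Lipschitz continuous. Moreover, $\A$ is the gradient of the convex function $\frac\kappa2\sum(\ell_k^+)^2$, which is finite because $p\le2$. This gives (i).

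\smallskip\noindent\emph{Step 2: the orbits.}
Let $\mathcal U$ be the closed affine set of all $y_0^*+u$, where $u\in\X^*$ is supported on $\bigcup\Omega_k$. The \emph{orbit} of $z\in\mathcal U$, for $\A$ or for one of its partial sums, is the output of Algorithm \ref{alg} with $v_0=v_1=J^{-1}z$. Write $u_n=Jv_n$.

On $\Omega_0'$, the vector $u_n$ always equals $y_0^*$, so $\|u_n\|\ge1$. By \eqref{Jinv},
\[
v_n=\beta_nj^{-1}u_n,\qquad\beta_n:=\|u_n\|^{2-q}\le1 .
\]
On $\Omega_k'$, $k\ge1$, it equals $\eta_n^ky_k^*$ for a scalar $\eta_n^k$, with $\eta_1^k=0$. Put
\[
\pi_n^k=\kappa\big[(\mu_n+\mu_{n-1})\ell_k^+(v_n)-\mu_{n-1}\ell_k^+(v_{n-1})\big]
\]
if the $k$th term is present in the operator, and $\pi_n^k=0$ otherwise. Then \eqref{FRB} gives $u_n^k-\pi_n^k\xi_k\in u_{n+1}^k+\mu_n\B_kv_{n+1}^k$. Pairing this with $v_{n+1}^k$ and using $0^*\in\B_k0$, we obtain the first of the relations
\begin{equation}\label{blocks}
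\|u_{n+1}^k\|\le\|u_n^k\|+|\pi_n^k|,\qquad\eta_{n+1}^k=\eta_n^k+4\pi_n^k .
\end{equation}
The second is \eqref{FRB} restricted to $\Omega_k'$. Also,
\begin{equation}\label{dead}
\|u_n^k\|<\eta_n^k\ \Longrightarrow\ \ell_k(v_n)\le\beta_n\big(\|u_n^k\|^{q-1}-4(\eta_n^k)^{q-1}\big)-m_k<0 .
\end{equation}

We shall also choose times $N_k\ge N_{k-1}+4$, with $N_0=0$. We say that $z\in\mathcal U$ has property $(P_k)$ if its orbit for $\A_k$ satisfies, for $1\le i\le k$,
\begin{itemize}
\item[(a)] $\ell_i(v_{N_i})>0$, and $\ell_i(v_n)<0$ for all other $n\le N_i+1$;
\item[(b)] $\eta^i_{N_i+2}>\max\{i,\|u^i_{N_i+2}\|\}$.
\end{itemize}
By \eqref{blocks}, \eqref{dead} and induction on $n$, these conditions imply that
\begin{equation}\label{forever}
\ell_i(v_n)<0\quad\mbox{and}\quad\eta_n^i=\eta^i_{N_i+2}>i\qquad\forall n\ge N_i+2 .
\end{equation}

At a point with property $(P_k)$, each $v_n$ and each $\mu_n$ depends continuously on $z$. This follows by induction on $n$ from Lemma \ref{res}, once we check \eqref{rule}. If $n$ or $n+1$ is one of $N_1,\dots,N_k$, then $\A_kv_n\ne\A_kv_{n+1}$, and the first formula in \eqref{rule} applies nearby. Otherwise $\ell_1,\dots,\ell_k$ are strictly negative at $v_n$ and $v_{n+1}$, and the second formula applies nearby. In particular, $(P_k)$ defines an open subset of $\mathcal U$.

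\smallskip\noindent\emph{Step 3: a late step of definite length.}
We construct points $z_k$ and nested closed balls $\mathcal V_k$ of $\mathcal U$, centered at $z_k$ and of radius at most $2^{-k}$, with three properties:
\begin{itemize}
\item $z_k$ vanishes on $\Omega_i$ for $i>k$;
\item every point of $\mathcal V_k$ has property $(P_k)$;
\item the orbits for $\A_k$ of the points of $\mathcal V_k$ are bounded by one constant $M_k$.
\end{itemize}
If $z_k$ has property $(P_k)$, then every sufficiently small ball satisfies the last two requirements. Indeed, continuity bounds $\|u_n\|$ for $n\le N_k+2$, and $\|u_n\|$ is nonincreasing afterwards by \eqref{blocks}. We start with $z_0=y_0^*$.

Suppose that stage $k-1$ is complete. Put $M=M_{k-1}$, and fix $\varepsilon>0$ smaller than the radius of $\mathcal V_{k-1}$. For $\sigma\in\R$, consider the orbit for $\A_{k-1}$ of
\[
z(\sigma)=z_{k-1}+\varepsilon x_k^*(\sigma)\in\mathcal V_{k-1}.
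\]
Its step sizes satisfy $\mu_{n+1}=\mu_n+d_n$ for $n>N_{k-1}$. So, with $c_1=\underline\mu/\bar\mu_{N_{k-1}+1}\le1$, we have
\begin{equation}\label{c1}
\mu_n\ge c_1\bar\mu_n\quad\forall n>N_{k-1},\qquad M^{2-q}\le\beta_n\le1\quad\forall n .
\end{equation}

Let $N\ge N_{k-1}+4$, and define $t$ by $\bar\mu_{N-1}\varepsilon^{q-2}e^{\lambda t}=\bar h/2$. Starting from $s_1=\sigma$ and $a_1=\varepsilon$, and using the numbers $\mu_n,\beta_n$ of the orbit, define for $1\le n\le N-1$
\[
h_n=\psi^{-1}\big(\mu_n\beta_{n+1}a_n^{q-2}e^{\lambda\min\{s_n,t\}}\big),\qquad s_{n+1}=s_n+h_n,\qquad a_{n+1}=K(h_n)a_n .
\]
The argument of $\psi^{-1}$ lies in $(0,\bar h/2]$, so $h_n\in(0,\bar h]$ is well defined. The number $s_{N-1}$ depends continuously on $\sigma$ and lies in $[\sigma,\sigma+N\bar h]$. We may therefore fix $\sigma$ so that $s_{N-1}=t$. Then $\min\{s_n,t\}=s_n$ throughout the recursion, and Lemma \ref{step} gives, by induction,
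\begin{equation}\label{oncurve}
u_n^k=a_nx_k^*(s_n),\qquad v_n^k=\beta_na_n^{q-1}x_k(s_n)\qquad(1\le n\le N).
\end{equation}
By \eqref{small}, $h_n\le\bar he^{\lambda(s_n-t)}$. Hence
\[
\sum_{n=1}^{N-1}h_n^2\le\bar h\int_{-\infty}^{t+\bar h}e^{\lambda(s-t)}ds=\frac{\bar he^{\lambda\bar h}}\lambda .
\]
Since $K(h)\ge e^{-Ch^2}$, it follows that $a_n\ge c_0\varepsilon$ for $n\le N$, where $c_0>0$ is independent of $N$. By \eqref{c1} and $s_{N-1}=t$,
\[
h_{N-1}\ge h_*:=\tfrac14\bar h\,c_1(c_0/M)^{q-2}.
\]
Now set
\[
\xi_k=x_k^*(t+\tau_0),\qquad m_k=\tfrac12M^{2-q}(c_0\varepsilon)^{q-1}\min_{h_*\le h\le\bar h}K(h-\tau_0).
\]
The number $m_k$ is positive by \eqref{small}, and \emph{it does not depend on $N$}. By \eqref{oncurve}, $\langle\xi_k,v_n\rangle=\beta_na_n^{q-1}K(s_n-t-\tau_0)$. This is nonpositive for $n\le N-1$, by the definition of $\tau_0$, and it is at least $2m_k$ for $n=N$. As $\eta_n^k=0$ along this orbit, we conclude that
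\begin{equation}\label{hit}
\ell_k(v_n)<0\quad(n<N),\qquad\ell_k(v_N)\ge m_k .
\end{equation}
Since $\sum d_n=\infty$, we can fix $N=N_k$ so large that
\begin{equation}\label{large}
\kappa m_k\,c_1\bar\mu_{N-1}>\max\{2\alpha M,\ \varepsilon,\ k\}.
\end{equation}
Let $z_k=z(\sigma)$ for the corresponding $\sigma$. It is an interior point of $\mathcal V_{k-1}$.

\smallskip\noindent\emph{Step 4: the jump.}
By \eqref{hit}, the orbits of $z_k$ for $\A_{k-1}$ and for $\A_k$ have the same $v_0,\dots,v_N$ and $\mu_0,\dots,\mu_{N-1}$. So (a) and (b) hold for $i<k$. From now on we follow the orbit for $\A_k$. Put $\Lambda=\kappa\ell_k(v_N)\ge\kappa m_k$. Then $\A_kv_{N-1}=0^*$ and $\|\A_kv_N\|\ge\Lambda$, so \eqref{rule}, \eqref{c1} and \eqref{large} give
\[
\mu_N\le\frac{2\alpha M}{\Lambda}<\mu_{N-1},\qquad\mu_{N-1}\Lambda>\max\{\varepsilon,k\}.
\]
By \eqref{blocks},
\[
\|u_{N+1}^k\|\le\varepsilon+(\mu_N+\mu_{N-1})\Lambda<4(\mu_N+\mu_{N-1})\Lambda=\eta_{N+1}^k .
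\]
Thus $\ell_k(v_{N+1})<0$ by \eqref{dead}, and $\pi_{N+1}^k=-\mu_N\Lambda$. Using \eqref{blocks} again, we get
\[
\|u_{N+2}^k\|\le\varepsilon+3\mu_{N-1}\Lambda<4\mu_{N-1}\Lambda=\eta_{N+2}^k,\qquad\eta_{N+2}^k>k .
\]
So $z_k$ has property $(P_k)$. Choosing a small ball $\mathcal V_k\subset\mathcal V_{k-1}$ completes stage $k$.

\smallskip\noindent\emph{Step 5: the limit.}
Let $z$ be the common point of the balls $\mathcal V_k$. For $k'>k$, condition (a) shows that $\ell_{k+1},\dots,\ell_{k'}$ are negative before time $N_{k+1}$ along the orbit of $z$ for $\A_{k'}$. So this orbit agrees with the orbit for $\A_k$ up to time $N_{k+1}$. As $k'$ is arbitrary, the orbit for $\A$ does so too. It therefore satisfies (a) and (b), and hence \eqref{forever}, for every $i$. Consequently, $\|v_n\|=\|u_n\|\ge\eta_n^i>i$ for all $n\ge N_i+2$. This proves (ii).
\end{proof}

\begin{remark}
Theorem \ref{main} remains true if $\mu_n+d_n$ in \eqref{rule} is replaced by $(1+\omega_n)\mu_n+d_n$, where $\omega_n,d_n\ge0$ and $\sum(\omega_n+d_n)=\infty$. It suffices to put $\bar\mu_{n+1}=(1+\omega_n)\bar\mu_n+d_n$. Then $\bar\mu_n$ increases to infinity, and \eqref{mubounds} and \eqref{c1} still hold.
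\end{remark}

\section{Convergence Results in Hilbert Spaces}\label{Se5}
\noindent In this section $\X$ is a Hilbert space, $J=I$, $\alpha<\frac12$, and Assumption \ref{ass1} holds. The operator $T=\A+\B$ is maximal monotone \cite{Rock}. Fix $\theta\in(\alpha,\frac12)$, and put $\rho=\theta/\alpha>1$ and $\rho_n=\mu_n/\mu_{n+1}$. We call $n\geq1$ a \emph{drop} if $\rho_n>\rho$. Let
\[
W_n=\|w_n\|^2+\|e_{n-1}\|^2,\qquad\Gamma_n=\begin{cases}\alpha^2\rho_n^2W_n,&\mbox{if $n$ is a drop},\\0,&\mbox{otherwise}.\end{cases}
\]
By \eqref{incl},
\begin{equation}\label{H1}
c_{n+1}:=\frac{e_n-e_{n-1}-w_n}{\mu_n}\in Tv_{n+1},\qquad\|e_n\|^2\le\theta^2\|w_n\|^2+\Gamma_n .
\end{equation}

The points $\tilde v_n=v_n-e_{n-1}$ satisfy $\tilde v_{n+1}=\tilde v_n-\mu_nc_{n+1}$. Consider any exact proximal step $x_{n+1}=x_n-\mu_nx^*_{n+1}$ with $x^*_{n+1}\in Tx_{n+1}$, and put $\zeta=\mu_n(c_{n+1}-x_{n+1}^*)$. Monotonicity gives $\langle\zeta,\tilde v_{n+1}-x_{n+1}+e_n\rangle\ge0$. Expanding the square of $\tilde v_n-x_n=(\tilde v_{n+1}-x_{n+1})+\zeta$, we obtain
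\begin{equation}\label{H2}
\|\tilde v_{n+1}-x_{n+1}\|^2\le\|\tilde v_n-x_n\|^2-\|w_n+e_{n-1}+\mu_nx^*_{n+1}\|^2+\|e_n\|^2 .
\end{equation}

\begin{lemma}\label{avg}
There is $C_0\ge1$, depending only on $\theta$, with the following property. If $2\le m\le n$ and $\mu_l\le2\mu_k$ whenever $m-1\le k\le l\le n$, then
\[
\sum_{k=m}^nW_k\le C_0\Big((n-m+1)W_{m-1}+\sum_{k=m-1}^{n-1}\Gamma_k\Big).
\]
\end{lemma}
\begin{proof}
For $m\le k\le n$, \eqref{incl} and \eqref{H1} give
\begin{equation}\label{H3}
\mu_k\|c_k\|\le2(\|w_{k-1}\|+\|e_{k-2}\|)+\alpha\|w_{k-1}\|\le4\sqrt{W_{k-1}} .
\end{equation}
The nonexpansive mapping $(I+\mu_n\B)^{-1}$ sends $v_n-\mu_n\A v_n+\mu_nc_n$ to $v_n$, and $v_n-\mu_n\A v_n-e_{n-1}$ to $v_{n+1}$. So $\|w_n\|\le\mu_n\|c_n\|+\|e_{n-1}\|$, whence
\begin{equation}\label{H4}
W_n\le33W_{n-1}+3\Gamma_{n-1}.
\end{equation}
This settles the case $m=n$.

For $m<n$, take exact proximal steps from $x_m=v_m$, and put $x_m^*=c_m$. Monotonicity gives $\langle x^*_{k+1}-x_k^*,x^*_{k+1}\rangle\le0$, so the norms $\|x_k^*\|$ are nonincreasing, as is well known \cite{BL}. By \eqref{H3}, $\mu_k\|x_{k+1}^*\|\le8\sqrt{W_{m-1}}$. Put
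\[
U^2=\sum_{k=m}^{n-1}\|w_k\|^2,\qquad V^2=\sum_{k=m-1}^{n-1}\|e_k\|^2 .
\]
Summing \eqref{H2} shows that $\sum_{k=m}^{n-1}\|w_k+e_{k-1}+\mu_kx_{k+1}^*\|^2\le V^2$. By Minkowski's inequality and \eqref{H1},
\[
U\le2V+8\sqrt{(n-m)W_{m-1}},\qquad V\le\theta U+\Big(W_{m-1}+\sum_{k=m-1}^{n-1}\Gamma_k\Big)^{1/2}.
\]
Since $2\theta<1$, this bounds $\sum_{k=m}^{n-1}W_k\le U^2+V^2$ as required. The remaining term $W_n$ is handled by \eqref{H4}.
\end{proof}

\begin{theorem}\label{hilbert}
For each $\alpha\in(0,\frac12)$ there is $s=s(\alpha)<1$ with the following property. Let $\X$ be a Hilbert space, let $g=\frac12\|\cdot\|^2$, let Assumption \ref{ass1} hold, and let $d_n=O(n^{-s})$. Then the sequence generated by Algorithm \ref{alg} converges weakly to a solution of \eqref{MIP}, and $\sum\|v_{n+1}-v_n\|^2<\infty$.
\end{theorem}
\begin{proof}
Choose $P\ge3$ with $\rho^P\ge1+2C_0$, and put $b=1/(2C_0)$ and $s=1-b/(4P)>\frac12$. Let
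\[
I_i=\{i^2,\dots,(i+1)^2-1\},\qquad S_i=\sum_{k\in I_i}W_k,\qquad Z_i=\max_{k\in I_i}\mu_k^PW_k .
\]
We have $\sum_{k\in I_i}d_k\to0$ and $\mu_{k+1}/\mu_k\le1+d_k/\underline\mu$. So, for all large $i$,
\begin{equation}\label{H5}
\prod_{k\in I_{i-1}\cup I_i}\max\{1,\mu_{k+1}/\mu_k\}\le2^{1/P}.
\end{equation}
We claim that, for these $i$,
\begin{equation}\label{H6}
Z_i\le\tfrac12Z_{i-1}+\varepsilon_i(S_{i-1}+S_i),\qquad\varepsilon_i:=\bar\mu_{(i+1)^2}^P\,i^{-b}=O(i^{-b/2}).
\end{equation}

To prove this, we may assume that $Z_{i-1}\le2Z_i$. Let $Z_i$ be attained at $n\in I_i$. Then $W_k\le2(\mu_n/\mu_k)^PW_n$ for all $k\in I_{i-1}\cup I_i$. Suppose that such a $k<n$ is a drop, and let $l\ge1$ be the number of drops in $[k,n-1]$. By \eqref{H5}, $\mu_n/\mu_k\le2^{1/P}\rho_k^{-1}\rho^{1-l}$. Thus
\[
\Gamma_k\le4\alpha^2\rho_k^{2-P}\rho^{P(1-l)}W_n\le4\theta^2\rho^{-Pl}W_n\le\rho^{-Pl}W_n .
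\]
Distinct drops have distinct values of $l$, so these $\Gamma_k$ add up to at most $W_n/(2C_0)$.

Put $\Sigma_r=\sum_{k=n-r+1}^nW_k\ge W_n$. For $1\le r\le2i-1$, Lemma \ref{avg} gives $\Sigma_r\le C_0rW_{n-r}+\frac12\Sigma_r$. Therefore
\[
\Sigma_{r+1}=\Sigma_r+W_{n-r}\ge\Big(1+\frac br\Big)\Sigma_r\ge\Big(1+\frac1r\Big)^b\Sigma_r .
\]
Hence $(2i)^bW_n\le\Sigma_{2i}\le S_{i-1}+S_i$, and \eqref{H6} follows.

Next, let $k$ be the $l$th drop of $I_i$, counted from the right. By \eqref{H5} and \eqref{mubounds}, $\mu_k\ge\rho^l\underline\mu/2$. Also, $\Gamma_k\le\alpha^2\underline\mu^{-2}\mu_k^{2-P}Z_i$. Since $P\ge3$, we get $\sum_{k\in I_i}\Gamma_k\le CZ_i$, with $C$ independent of $i$. Now sum \eqref{H6}, starting from a large index. For each $\varepsilon>0$, we find $C_\varepsilon$ such that
\begin{equation}\label{H7}
\sum_{k<i^2}\Gamma_k\le C_\varepsilon+\varepsilon\sum_{k<i^2}W_k\qquad\forall i .
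\end{equation}

Let $z$ solve \eqref{MIP}. Choose $\delta\in(0,1)$ with $\frac12-(2+\delta)\theta^2\ge\delta$, and put $\mathcal E_n=\|\tilde v_n-z\|^2+(1+\delta)\|e_{n-1}\|^2$. We apply \eqref{H2} with $x_n\equiv z$ and $x_n^*\equiv0$. Using \eqref{H1} and $\|w_n+e_{n-1}\|^2\ge\frac12\|w_n\|^2-\|e_{n-1}\|^2$, we obtain
\[
\mathcal E_{n+1}\le\mathcal E_n-\delta W_n+3\Gamma_n .
\]
Together with \eqref{H7} for $\varepsilon=\delta/6$, this yields $\sum W_n<\infty$, and then $\sum\Gamma_n<\infty$. So $\{\mathcal E_n\}$ converges, and $w_n$, $e_n$ and $c_n$ tend to zero. It follows that $\lim\|v_n-z\|$ exists for every solution $z$. By the maximal monotonicity of $T$, every weak cluster point of $\{v_n\}$ is a solution. Opial's lemma \cite{Opial} completes the proof.
\end{proof}

Combining Lemma \ref{summable} with Theorems \ref{main} and \ref{hilbert}, we arrive at the following dichotomy.

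\begin{cor}
Let $\X=L^p(0,1;E)$, $1<p\le2$, be uniformly smooth, let $g=\frac12\|\cdot\|^2$ be $\gamma$-strongly convex, and let $0<\alpha<\gamma/2$.
\begin{itemize}
\item[(i)] If $\X$ is not a Hilbert space, then a nonnegative sequence $\{d_n\}$ is admissible if and only if it is summable.
\item[(ii)] If $\X$ is a Hilbert space, then the non-summable sequence $\{1/n\}$ is admissible.
\end{itemize}
\end{cor}

\section{Conclusions}\label{Se6}
\noindent We have shown that the condition $\sum d_n<\infty$ in \cite[Algorithm 3.3]{IRS} cannot be replaced by any weaker condition on $\{d_n\}$, even if one asks only for bounded iterates and $\A$ is a convex gradient. The obstruction is geometric. It is present in $L^p(0,1)$ for $1<p<2$ and in the almost Hilbertian spaces of Remark \ref{examples}, whereas Hilbert spaces tolerate polynomially divergent sums of increments.

Our construction uses a nonatomic measure, so it leaves $\ell^p$ and finite-dimensional spaces open. We do not know whether $\B$ can be taken to be a subdifferential, and we have not determined the best exponent $s(\alpha)$ in Theorem \ref{hilbert}.

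\end{document}
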